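\documentclass[11pt, letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\K}{\mathbb{K}}
\allowdisplaybreaks

\title{\Large\bf Exact worst-case decay rates of iterative distributed moving horizon estimation over convex constraints and parallel copies of the plant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the iterative partition-based moving horizon estimator of Li, Bo, Qin and Yin for linear systems. Each subsystem imposes a convex constraint on its first state in the window, or jointly on that state and its disturbances. For any prescribed number of iterations, one linear matrix inequality is shown to give the exact worst-case decay rate of the estimation error, where the worst case is taken over the constraint sets and over parallel copies of the plant. Every larger rate is guaranteed, with a finite gain from disturbances and noise. If the input reaches every subsystem, every smaller rate is violated by a noise-free trajectory of finitely many copies under time-invariant polyhedral constraints. A closed-form bound in terms of a numerical radius corrects and relaxes the existing stability condition and gives an explicit sufficient number of iterations. For a single plant and exact minimization, a joint spectral radius condition is proven sufficient for stability uniformly in the constraints. It is also necessary if the input matrix has full row rank and either only states are constrained or each subsystem has at least two states. Two examples, including a reactor-separator benchmark, illustrate the results.
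\end{abstract}

\noindent{\bf Keywords:} Distributed state estimation, moving horizon estimation (MHE), convex constraints, finitely many iterations, necessary and sufficient conditions

\section{Introduction}
Large process networks are often monitored by several computing agents, each responsible for one unit. In partition-based estimation, an agent reconstructs only the state of its own subsystem and obtains the remaining information by communication. Moving horizon estimation (MHE) suits this architecture because known bounds on states and disturbances can be placed in the local problems. A designer then needs to know whether the estimator is stable with those bounds, and with the few iterations that fit into one sampling period.

Non-iterative distributed MHE (DMHE) schemes were developed in \cite{farina,liyin}. Iterative schemes approach the centralized estimate. Schneider and Marquardt \cite{schneider16} gave conditions that guarantee convergence and stability, also with finitely many iterations, for a state-constrained scheme with a scalar regularization parameter and no disturbance variables. Schneider \cite{schneider17} proposed a design without restrictions on the partition. Li, Bo, Qin and Yin \cite{li} added disturbance penalties and constraints. Their stability theorem for the constrained estimator, called DMHE-2, assumes observability and infinitely many iterations. It imposes an eigenvalue inequality with a factor 8, which arises from upper and lower bounds on the optimal cost.

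Limited computation has been studied in other settings as well. Centralized MHE can be made stable for any number of iterations by building an observer into it \cite{gharbi,schiller}. Small-gain arguments show that sufficiently many iterations preserve stability in suboptimal MHE \cite{yang} and in a distributed Kalman-like observer \cite{decarli}. These results give sufficient conditions. To our knowledge, no exact condition is available for constrained iterative DMHE, even with infinitely many iterations. The unconstrained theory does not supply one: Section~\ref{sec:ex1} shows that one nonnegativity constraint can turn a deadbeat estimator into a divergent one.

In this work, we determine exact conditions for the algorithm of \cite{li}. Theorem~\ref{thm:main} treats any number of iterations and assumes neither observability nor convergence of the iterations. It shows that one linear matrix inequality (LMI) gives the worst-case decay rate over all local convex constraints of a given class and all parallel copies of the plant, provided that the input reaches every subsystem. The conditions of \cite{li} depend neither on the constraint sets nor on the number of copies, and no test of that kind can certify a better rate for the same class. Theorem~\ref{thm:omega} bounds the rate by a numerical radius plus a term that is geometric in the number of iterations. This removes the factor 8. Theorem~\ref{thm:jsr} dispenses with copies when the minimization is exact. Its condition is always sufficient, and it is necessary for uniform stability under a rank condition on the input matrix and, for joint constraints, a condition on the subsystem dimensions.

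Several of our tools are known. Building LMIs from the inequalities satisfied by an optimization algorithm follows \cite{lessard,taylor,upadhyaya}, and treating a quadratic program as a sector-bounded nonlinearity follows \cite{heath}. Duality proofs that multiplier tests are lossless appear in \cite{megretski}. The closest converse result is due to Kharitenko and Scherer \cite{kharitenko}, from whom we take the idea of testing exactness on copies of the plant. They treat one static nonlinearity and an infinite-dimensional family of multipliers, and they bound an input-output gain from below. Without copies, that test is not exact \cite{kharitenko26}. Here the test has finite size, it covers several projections that are each used repeatedly in a sampling period, and the converse yields a noise-free trajectory with a prescribed rate. The main step is to show that the motion of the true state inside one fixed polyhedral cone can reproduce the worst rate of arbitrarily time-varying constraints.

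\section{Preliminaries}
\subsection{Notation}
Signals may be vectors or matrices. We write $\langle a,b\rangle=\tr(a^\T b)$, $\|a\|^2=\langle a,a\rangle$ and $\|a\|_W^2=\langle a,Wa\rangle$. The spectral norm and spectral radius are $\|\cdot\|_2$ and $\rho(\cdot)$, the conjugate transpose is $x^*$, and $\succeq$ is the semidefinite order. The operator $\col$ stacks its arguments, and $\{x\}_a^b=\col(x_a,\ldots,x_b)$.

\subsection{System description}
Consider a linear system made of $n$ interconnected subsystems,
\begin{equation}\label{model}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k .
\end{equation}
Here $x_k=\col(x_k^1,\ldots,x_k^n)\in\mathbb{R}^{n_x}$ is the state, $u_k$ is a known input, $w_k=\col(w_k^1,\ldots,w_k^n)$ is the disturbance, and $v_k$ is the measurement noise.

By \emph{$m$ parallel copies} of the plant we mean \eqref{model} with signals that have $m$ columns. Subsystem $i$ owns its rows in all columns, and its constraint may couple the columns. Equivalently, the system and weighting matrices are replaced by their Kronecker products with $I_m$. The result is again a system of the form \eqref{model} with $n$ subsystems, and $m=1$ is the plant itself.

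\subsection{Centralized moving horizon estimation}
Fix a horizon $N\geq1$, and label the window used at time $k$ by $t=k-N$. Let $O$, $\Lambda$ and $\Gamma$ be the matrices obtained from \eqref{model} for which
\[
\{y\}_t^{t+N}=Ox_t+\Lambda\{u\}_t^{t+N-1}+\Gamma\{w\}_t^{t+N-1}+\{v\}_t^{t+N}.
\]
Put $z_t^i=\col(x_t^i,\{w^i\}_t^{t+N-1})$ and $z_t=\col(z_t^1,\ldots,z_t^n)$. Define $\Pi$ by $\Pi z_t=Ox_t+\Gamma\{w\}_t^{t+N-1}$, and the selection matrix $J$ by $J^\T z_t=x_t$.

The weights $P=\diag\{P_i\}$, $Q=\diag\{Q_i\}$ and $R$ are positive definite. Let $\mathbf{Q}=I_N\otimes Q$ and $\mathbf{R}=I_{N+1}\otimes R$, and let $\tilde{\mathbf{Q}}$ be block diagonal with $i$th block $\diag\{P_i,Q_i,\ldots,Q_i\}$. The objective function is
\begin{equation}\label{cost}
\Phi_t(\hat z)=\tfrac12\|\hat z-J\bar x_t\|^2_{\tilde{\mathbf{Q}}^{-1}}+\tfrac12\big\|\{y\}_t^{t+N}-\Lambda\{u\}_t^{t+N-1}-\Pi\hat z\big\|^2_{\mathbf{R}^{-1}},
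\end{equation}
where $\bar x_t=A\hat x_{t-1}+Bu_{t-1}$ for $t\geq1$, and $\hat x_0$ is an arbitrary initial guess. The Hessian is $H=\tilde{\mathbf{Q}}^{-1}+\Pi^\T\mathbf{R}^{-1}\Pi$. Eliminating the disturbances gives its Schur complement
\begin{equation}\label{S}
S=(J^\T H^{-1}J)^{-1}=P^{-1}+O^\T(\mathbf{R}+\Gamma\mathbf{Q}\Gamma^\T)^{-1}O .
\end{equation}
In particular, $\|J^\T z\|_S\leq\|z\|_H$ for all $z$.

Centralized MHE minimizes \eqref{cost} subject to
\begin{equation}\label{constraint}
L^\T\hat z\in\K=\K^1\times\cdots\times\K^n,\qquad L=\diag\{L_1,\ldots,L_n\}.
\end{equation}
We consider two classes. For \emph{state constraints}, $L=J$ and $\K^i$ restricts $\hat x_t^i$. For \emph{joint constraints}, $L=I$ and $\K^i$ restricts all of $\hat z^i$. The second class is the one used in the convergence proof of \cite{li}. It contains the sets $\mathbb{X}^i\times(\mathbb{W}^i)^N$, which bound the state and the disturbances separately.

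\begin{assumption}\label{as:sets}
Each $\K^i$ is closed and convex, and $L^\T z_t\in\K$ for all $t$.
\end{assumption}
\begin{assumption}\label{as:input}
The input reaches every subsystem: for each $i$, at least one row of $[B,AB,\ldots,A^{n_x-1}B]$ that belongs to subsystem $i$ is nonzero.
\end{assumption}
Assumption~\ref{as:input} is needed only for necessity. It is weaker than controllability.

\section{The DMHE design and its error dynamics}
\subsection{Implementation of the DMHE algorithm}
Let $\nu\geq1$ be the number of iterations per sampling period. For each $t\geq1$, the estimators proceed as follows.
\begin{enumerate}
\item Set $\hat z^{[0]}=J\bar x_t$, so that the disturbance estimates start at zero.
\item For $p=1,\ldots,\nu$, exchange the latest iterates and compute in parallel
\begin{equation}\label{local}
\hat z^{i,[p]}=\mathop{\arg\min}_{L_i^\T\zeta\in\K^i}\ \Phi_t\big(\hat z^{1,[p-1]},\ldots,\zeta,\ldots,\hat z^{n,[p-1]}\big)+\tfrac12\|\zeta-\hat z^{i,[p-1]}\|^2_{\Delta_i},
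\end{equation}
where $\zeta$ occupies position $i$.
\item Return $\hat x_t=J^\T\hat z^{[\nu]}$.
\end{enumerate}
With $\Delta_i=0$, this is DMHE-2 of \cite{li}. We allow optional damping $\Delta_i\succeq0$ because the analysis is the same. Let $H_d$ be the block diagonal part of $H$, and let $F=H_d+\diag\{\Delta_i\}$. Expanding \eqref{local} shows that $\hat z^{[p]}$ is the projection, in the norm $\|\cdot\|_F$, of $\hat z^{[p-1]}-F^{-1}\nabla\Phi_t(\hat z^{[p-1]})$ onto the set \eqref{constraint}.

By $\nu=\infty$ we mean that the exact constrained minimizer $\hat z^\circ$ is returned. It is obtained by one such projection step with $H$ in place of $F$. For $\nu=\infty$, Sections~\ref{sec:err}, \ref{sec:test} and \ref{sec:main} are therefore read with one step and $F=H$. They use only $F\succ0$.

\subsection{Estimation error dynamics}\label{sec:err}
Define $e_t=\hat x_t-x_t$ and $d_t=\col(\{w\}_{t-1}^{t+N-1},\{v\}_t^{t+N})$. Within window $t$, put $\delta^{[p]}=\hat z^{[p]}-z_t$ and $\D=\K-L^\T z_t$. We call a product of $n$ closed convex sets \emph{admissible} if it contains the origin. Under Assumption~\ref{as:sets}, $\D$ is admissible.

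From \eqref{cost}, $\nabla\Phi_t(z_t+\delta)=H\delta-b$ with $b=\tilde{\mathbf{Q}}^{-1}\delta^{[0]}+\Pi^\T\mathbf{R}^{-1}\{v\}_t^{t+N}$. Hence there are constant matrices $N_0$ and $N_1$ such that
\begin{equation}\label{init}
\delta^{[0]}=JAe_{t-1}+N_0d_t,\qquad b=JP^{-1}Ae_{t-1}+N_1d_t .
\end{equation}
The necessary and sufficient optimality condition for the $p$th projection is
\begin{equation}\label{rec}
F\delta^{[p]}=(F-H)\delta^{[p-1]}+b-Lg^{[p]},\qquad s^{[p]}:=L^\T\delta^{[p]}\in\D,
\end{equation}
where the multiplier $g^{i,[p]}$ lies in the normal cone of $\D^i$ at $s^{i,[p]}$. The multiplier is unique because $L$ is injective. The set $\D^i$ contains all iterates $s^{i,[p]}$, $p\geq1$, and the point $s^{i,[\star]}:=0$. Therefore,
\begin{equation}\label{normal}
\big\langle g^{i,[p]},\,s^{i,[p]}-s^{i,[p']}\big\rangle\geq0
\end{equation}
for all $i$, all $p\in\{1,\ldots,\nu\}$ and all $p'\in\{\star,1,\ldots,\nu\}\setminus\{p\}$.

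\subsection{Construction of the stability test}\label{sec:test}
Take $m=1$ and $d_t=0$, and regard $\xi=\col(e_{t-1},g^{[1]},\ldots,g^{[\nu]})\in\mathbb{R}^{n_\xi}$ as a free variable. The equations in \eqref{init} and \eqref{rec} make every $\delta^{[p]}$ a linear function of $\xi$. Define $E$, $M$ and symmetric matrices $\Theta_j$, indexed by the $n\nu^2$ triples $j=(i,p,p')$ in \eqref{normal}, by
\[
E\xi=e_{t-1},\qquad M\xi=J^\T\delta^{[\nu]},\qquad \xi^\T\Theta_j\xi=\big\langle g^{i,[p]},s^{i,[p]}-s^{i,[p']}\big\rangle .
\]
Note that $EE^\T=I$ and $E\Theta_jE^\T=0$. The matrix $T=ME^\T$ governs the error of the unconstrained estimator. For $\nu=\infty$, it equals $S^{-1}P^{-1}A$.

For $\lambda>0$, consider the following LMI in the matrix $X$ and the scalars $\tau_j$:
\begin{equation}\label{LMI}
X\succ0,\qquad\tau_j\geq0,\qquad M^\T XM-\lambda^2E^\T XE+\sum_j\tau_j\Theta_j\prec0 .
\end{equation}
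Let $\lambda_\nu^*$ be the infimum of the values of $\lambda$ for which \eqref{LMI} is feasible. Feasibility is monotone in $\lambda$, so $\lambda_\nu^*$ can be found by bisection. It depends on the class $L$, but not on $B$, $\K$ or $m$.

\section{Stability analysis}
This section first recalls when the iterations converge, and then characterizes the following property.

\begin{definition}
The estimator is \emph{uniformly robustly exponentially stable} (URES) over a family of estimation problems if there are $\lambda\in(0,1)$ and $c>0$, common to the family, such that
\begin{equation}\label{ISS}
\|e_t\|^2\leq c\lambda^{2t}\|e_0\|^2+c\sum_{j=1}^t\lambda^{2(t-j)}\|d_j\|^2,\qquad t\geq0,
\end{equation}
for all initial guesses and all trajectories that satisfy Assumption~\ref{as:sets}.
\end{definition}

\subsection{Convergence of the iterative DMHE}
The next lemma is a standard property of scaled gradient projection; see \cite{bertsekas}.

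\begin{lemma}\label{lem:conv}
Let $q=\rho(I-F^{-1}H)$. Under Assumption~\ref{as:sets}, $\|\hat z^{[p]}-\hat z^\circ\|_F\leq q^p\|\hat z^{[0]}-\hat z^\circ\|_F$ for $p\geq1$.
\end{lemma}
\begin{proof}
The point $\hat z^\circ$ is fixed by the iteration, and the projection is nonexpansive in $\|\cdot\|_F$. The matrix $I-F^{-1}H$ is self-adjoint for the associated inner product, so its induced norm is $q$.
\end{proof}

The hypothesis $2\lambda_{\min}(H_d)>\lambda_{\max}(H)$ of \cite[Theorem 4]{li} implies $H\prec2F$, and hence $q<1$. Since $H\preceq nH_d$, the damping that gives $F=nH_d$ achieves $q<1$ for every partition.

\subsection{Stability with any number of iterations}\label{sec:main}
\begin{theorem}\label{thm:main}
Fix $\nu\in\{1,2,\ldots,\infty\}$ and $L\in\{J,I\}$.
\begin{enumerate}
\item[(i)] If $\lambda>\lambda_\nu^*$, then there is $c>0$ such that \eqref{ISS} holds for every number of copies $m\geq1$ and all constraint sets and trajectories that satisfy Assumption~\ref{as:sets}. The sets may also vary with $t$.
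\item[(ii)] If Assumption~\ref{as:input} holds and $0<\lambda<\lambda_\nu^*$, then there are a finite $m$, time-invariant polyhedral cones $\K^i$, an initial guess, and a trajectory with $w\equiv0$ and $v\equiv0$ that satisfies Assumption~\ref{as:sets}, such that $\|e_t\|\geq\lambda^t$ for all $t\geq0$.
\end{enumerate}
Consequently, under Assumption~\ref{as:input}, the estimator is URES over all $m$ and all time-invariant constraints of class $L$ if and only if \eqref{LMI} is feasible with $\lambda=1$. If $\lambda_\nu^*>1$, the error diverges exponentially for some member of this family.
\end{theorem}

The proof relies on two lemmas. For an admissible $\D$, let $\Psi_\D$ be the map $e_{t-1}\mapsto e_t$ defined by \eqref{init} and \eqref{rec} with $d_t=0$. Introduce the convex cone
\[
\mathcal{G}=\{G\in\mathbb{R}^{n_\xi\times n_\xi}:\ G\succeq0,\ \tr(\Theta_jG)\geq0\text{ for all }j\},
\]
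and write $G_-=EGE^\T$ and $G_+=MGM^\T$. Observe that $E^\T\Sigma E\in\mathcal{G}$ for every $\Sigma\succeq0$. The first lemma is the interpolation property of indicator functions \cite{taylor} in our notation.

\begin{lemma}\label{lem:interp}
Let $\xi=\col(e,g^{[1]},\ldots,g^{[\nu]})\in\mathbb{R}^{n_\xi\times m}$. Then $\xi\xi^\T\in\mathcal{G}$ if and only if the $g^{[p]}$ are the multipliers generated in evaluating $\Psi_\D(e)$ for some admissible $\D$. In that case $\Psi_\D(e)=M\xi$, and $\D$ can be chosen polyhedral.
\end{lemma}
\begin{proof}
The condition $\xi\xi^\T\in\mathcal{G}$ is exactly \eqref{normal}, which multipliers satisfy. Conversely, suppose that \eqref{normal} holds, and set
\[
\D^i=\big\{s:\ \langle g^{i,[p]},s-s^{i,[p]}\rangle\leq0,\ p=1,\ldots,\nu\big\}.
\]
This polyhedron contains $0$ and every $s^{i,[p]}$, and $g^{i,[p]}$ is normal to it at $s^{i,[p]}$. Hence the optimality conditions \eqref{rec} hold.
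\end{proof}

\begin{lemma}\label{lem:psi}
The following statements hold for admissible sets.
\begin{enumerate}
\item[(a)] $\Psi_\D$ is Lipschitz with a constant independent of $\D$ and $m$. Also, $\Psi_{a\D}(ae)=a\Psi_\D(e)$ for $a>0$.
\item[(b)] If $\D'\subseteq\D$ contains the points $s^{[1]},\ldots,s^{[\nu]}$ generated in evaluating $\Psi_\D(e)$, then $\Psi_{\D'}(e)=\Psi_\D(e)$.
\item[(c)] If $\D'$ is obtained from $\D$ by appending unconstrained columns, then $\Psi_{\D'}([e,r])=[\Psi_\D(e),Tr]$.
\item[(d)] Suppose that each point of $\D$ lies in $\D^\varepsilon$ for all small $\varepsilon>0$, and that each limit of points of $\D^\varepsilon$ along a sequence $\varepsilon\to0$ lies in $\D$. Then $\Psi_{\D^\varepsilon}\to\Psi_\D$ uniformly on compact sets.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $\Psi_\D$ is built from fixed linear maps and projections onto $\{\delta:L^\T\delta\in\D\}$. Projections are nonexpansive and commute with joint scaling of the point and the set, which gives (a). A projection does not change if the set is shrunk to a subset that contains the projected point, which gives (b). The squared norm is a sum over columns, which gives (c).

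For (d), fix a point $a$. Its projections onto the sets $\{\delta:L^\T\delta\in\D^\varepsilon\}$ are bounded, since these sets contain $0$. Any cluster point lies in $\{\delta:L^\T\delta\in\D\}$ and is at least as close to $a$ as any other point of that set. The projections therefore converge pointwise. By nonexpansiveness, so do the maps $\Psi_{\D^\varepsilon}$. The common Lipschitz constant makes the convergence uniform on compact sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $X$ and $\tau_j$ solve \eqref{LMI}. By \eqref{init} and \eqref{rec}, the expression
\[
\|e_t\|_X^2-\lambda^2\|e_{t-1}\|_X^2+\sum_{j=(i,p,p')}\tau_j\big\langle g^{i,[p]},s^{i,[p]}-s^{i,[p']}\big\rangle
\]
is the sum, over the columns, of one fixed quadratic form in $(\xi,d_t)$. For $d_t=0$, this form is negative definite in $\xi$. The expression is thus at most $-c_1\|\xi\|^2+c_2\|\xi\|\|d_t\|+c_2\|d_t\|^2\leq c_3\|d_t\|^2$, with positive constants that do not depend on $m$ or $\K$. Using \eqref{normal}, we obtain
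\[
\|e_t\|_X^2\leq\lambda^2\|e_{t-1}\|_X^2+c_3\|d_t\|^2 ,
\]
and \eqref{ISS} follows by induction.

(ii) If $\rho(T)\geq\lambda$, take no constraints, $m=2$ and $e_0=[\operatorname{Re}x,\operatorname{Im}x]$, where $x$ is a unit eigenvector of $T$ for an eigenvalue of largest modulus. Then $\|e_t\|=\rho(T)^t$. From now on, assume that $\rho(T)<\lambda$. Choose $Y\succ0$ and $\theta\in(0,\lambda)$ with $T^\T YT\preceq\theta^2Y$.

\emph{Step 1: duality.} Call $G\in\mathcal{G}$ \emph{expanding} if $G_-\neq0$ and $G_+\succeq\mu^2G_-$ for some $\mu>\lambda$. We show that such a matrix exists. Take $\mu\in(\lambda,\lambda_\nu^*)$. The convex cone
\[
\Big\{M^\T XM-\mu^2E^\T XE+\sum_j\tau_j\Theta_j:\ X\succeq0,\ \tau_j\geq0\Big\}
\]
contains no negative definite matrix. Otherwise, adding a small multiple of $I$ to $X$ would solve \eqref{LMI} with $\mu$ in place of $\lambda$. Separating this cone from the open cone of negative definite matrices gives a nonzero $G\succeq0$ whose inner product with every element of the first cone is nonnegative. This means that $G\in\mathcal{G}$ and $G_+\succeq\mu^2G_-$.

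Suppose that $G_-=0$, and write $G=\xi\xi^\T$. By Lemma~\ref{lem:interp}, $\xi$ consists of $e=0$ and its multipliers for some admissible set. Starting from $e=0$, all iterates and multipliers vanish. Hence $G=0$, a contradiction.

Among all expanding matrices, fix one, $G$, for which the rank of $G_-$ is maximal. Fix a corresponding $\mu>\lambda$, and let $\mathcal{S}$ be the range of $G_-$. Write $\mathcal{S}^m$ for the space of matrices with $m$ columns, all in $\mathcal{S}$.

\emph{Step 2: an invariant subspace.} We claim that
\begin{equation}\label{inv}
\Psi_\D(\mathcal{S}^m)\subseteq\mathcal{S}^m\quad\text{for every $m$ and every admissible $\D$.}
\end{equation}
Let $e\in\mathcal{S}^m$ and $e'=\Psi_\D(e)$, and let $\xi$ consist of $e$ and its multipliers. There is $a>0$ with $ee^\T\preceq aG_-$. For $\varepsilon>0$, the matrix $G'=G+\varepsilon\xi\xi^\T+\varepsilon\mu^{-2}E^\T e'e'^\T E$ belongs to $\mathcal{G}$ and satisfies
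\[
G'_+\succeq\mu^2G_-+\varepsilon e'e'^\T,\qquad
G'_-=G_-+\varepsilon ee^\T+\varepsilon\mu^{-2}e'e'^\T\preceq\frac{1+\varepsilon a}{\mu^2}\,G'_+ .
\]
Thus $G'$ is expanding for small $\varepsilon$. The range of $G'_-$ contains $\mathcal{S}$ and the columns of $e'$. Maximality of the rank proves \eqref{inv}.

\emph{Step 3: finitely many polyhedra sustain the rate with a margin.} Put $m_0=n_\xi$. Choose $\beta\geq\tr(YG_-)$ so large that $\tr(YG_+)+\theta^2\beta<\lambda^2\beta$. The set
\[
\mathcal{E}=\{e\in\mathcal{S}^{m_0}:\ ee^\T\succeq G_-,\ \|e\|_Y^2\leq\beta\}
\]
is nonempty and compact. For $e\in\mathcal{E}$, let $\xi_0$ be the positive semidefinite square root of
\[
G+E^\T(ee^\T-G_-)E\in\mathcal{G}.
\]
Since $(E\xi_0)(E\xi_0)^\T=ee^\T$, there is an orthogonal matrix $U$ with $E\xi_0U=e$. Lemma~\ref{lem:interp}, applied to $\xi_0U$, gives an admissible polyhedron $\D(e)$ such that $e'=\Psi_{\D(e)}(e)$ satisfies
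\[
e'e'^\T=G_++T(ee^\T-G_-)T^\T .
\]
It follows that $e'e'^\T\succeq\mu^2G_-$ and $\|e'\|_Y^2\leq\tr(YG_+)+\theta^2\beta<\lambda^2\beta$. Moreover, $e'\in\mathcal{S}^{m_0}$ by \eqref{inv}. Since $\mu>\lambda$ and $G_-$ is positive definite on $\mathcal{S}$, the point $e'/\lambda$ lies in the interior of $\mathcal{E}$ relative to $\mathcal{S}^{m_0}$.

By continuity, \eqref{inv} and compactness, there are finitely many admissible polyhedra $\D_l$ and a number $\eta_0>0$ with the following property. For each $e\in\mathcal{E}$ there is an $l$ such that $\mathcal{E}$ contains the ball in $\mathcal{S}^{m_0}$ of radius $\eta_0$ around $\Psi_{\D_l}(e)/\lambda$.

\emph{Step 4: one extra copy for each inequality.} List the inequalities that define all the $\D_l$ as
\[
\langle a_h,s^{i(h)}\rangle\leq c_h,\qquad h=1,\ldots,m_1 .
\]
Inequality $h$ belongs to $\D_{l(h)}$ and to subsystem $i(h)$, and $c_h\geq0$. Take $m=m_0+m_1$ copies. By Assumption~\ref{as:input}, each subsystem $i$ has a state coordinate $f_i^\T x$ such that $f_i^\T A^jB\neq0$ for some $j\geq0$.

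Split the constrained variables as $[s,r]$, where $r$ holds the $m_1$ extra columns. Let $\pi_h(r)$ be the state coordinate $f_{i(h)}$ of the $h$th column of $r$. State coordinates are constrained variables for both choices of $L$, so $\pi_h$ is well defined. For $\varepsilon>0$, set
\[
\ell_h([s,r])=\langle a_h,s^{i(h)}\rangle+\varepsilon^2\pi_h(r),\qquad
\D_l^\varepsilon=\{\ell_h\leq c_h+\varepsilon\text{ for all $h$ with }l(h)=l\}.
\]
Each $\ell_h$ involves subsystem $i(h)$ only, so $\D_l^\varepsilon$ is admissible. As $\varepsilon\to0$, this set converges, in the sense of Lemma~\ref{lem:psi}(d), to $\D_l$ with $m_1$ unconstrained columns appended. By Lemma~\ref{lem:psi}(c) and (d), $\Psi_{\D_l^\varepsilon}([e,r])\to[\Psi_{\D_l}(e),Tr]$ uniformly on the compact set
\[
\mathcal{E}'=\{[e,r]:\ e\in\mathcal{E},\ r\in\mathcal{S}^{m_1},\ \|r\|_Y\leq1\}.
\]
On this set $\|Tr\|_Y\leq\theta<\lambda$, and all images lie in $\mathcal{S}^m$ by \eqref{inv}. Using the margin $\eta_0$, we can therefore fix $\varepsilon>0$ such that each point of $\mathcal{E}'$ is mapped into $\lambda\mathcal{E}'$ by some $\Psi_{\D_l^\varepsilon}$. Starting from any $e_0\in\mathcal{E}'$ and applying Lemma~\ref{lem:psi}(a), we obtain indices $l_t$ and a sequence
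\begin{equation}\label{orbit}
e_t=\Psi_{\lambda^{t-1}\D_{l_t}^\varepsilon}(e_{t-1})\in\lambda^t\mathcal{E}',\qquad t\geq1 .
\end{equation}
In particular, $\|e_t\|^2\geq\lambda^{2t}\tr G_-$ for all $t\geq0$.

\emph{Step 5: time-invariant cones.} Define
\[
\K^i=\{\ell_h\leq0\text{ for all $h$ with }i(h)=i\}.
\]
Let $s_t^{[1]},\ldots,s_t^{[\nu]}$ be the points, with all $m$ columns, generated in evaluating \eqref{orbit}. Put $\gamma_{h,0}=0$ and, for $t\geq1$,
\[
\gamma_{h,t}=\begin{cases}\lambda^{t-1}(c_h+\varepsilon),&l(h)=l_t,\\ \max\{0,\ell_h(s_t^{[1]}),\ldots,\ell_h(s_t^{[\nu]})\},&l(h)\neq l_t .\end{cases}
\]
Keep the true state and the input at zero in the first $m_0$ copies. In extra copy $h$, with $f=f_{i(h)}$, choose the initial state and the input so that $f^\T x_t=-\gamma_{h,t}/\varepsilon^2$ for all $t\geq0$. To see that this is possible, let $j$ be minimal with $f^\T A^jB\neq0$. Then
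\[
f^\T x_{t+j+1}=f^\T A^{j+1}x_t+f^\T A^jBu_t .
\]
Start from $x_{-j-1}=0$, solve this equation for $u_t$ recursively, and retain the part of the trajectory with $t\geq0$.

For this trajectory, $\ell_h(L^\T z_t)=-\gamma_{h,t}\leq0$. Hence Assumption~\ref{as:sets} holds, and
\[
\K-L^\T z_t=\{\ell_h\leq\gamma_{h,t}\text{ for all }h\}.
\]
For $t\geq1$, this set is contained in $\lambda^{t-1}\D_{l_t}^\varepsilon$ and contains every $s_t^{[p]}$. By Lemma~\ref{lem:psi}(b), the estimator started at $\hat x_0=x_0+e_0$ produces exactly the errors \eqref{orbit}. Since $\K$ is a cone, all signals can be divided by $(\tr G_-)^{1/2}$. This proves (ii).

Finally, \eqref{LMI} is strict, so feasibility at $\lambda=1$ is equivalent to $\lambda_\nu^*<1$. In that case (i) gives URES. If $\lambda_\nu^*\geq1$, then (ii) applies to every $\lambda<1$, which excludes \eqref{ISS} with a common rate below one. If $\lambda_\nu^*>1$, apply (ii) with $\lambda>1$.
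\end{proof}

\begin{rmk}
The counterexample does not depend on unbounded signals when $B$ has full row rank and $\rho(T)<1<\lambda_\nu^*$. Take $\lambda=1$, and choose the state of extra copy $h$ as $-\gamma_{h,t}f_{i(h)}/\varepsilon^2$. States, inputs and iterates are then bounded. By Lemma~\ref{lem:psi}(b), the cones can be intersected with large boxes, and the error still does not tend to zero.
\end{rmk}

\begin{rmk}\label{rmk:scope}
Necessity in Theorem~\ref{thm:main} concerns the family of all copies. For a single plant, only sufficiency is claimed. For the intermediate class of time-invariant sets $\mathbb{X}^i\times(\mathbb{W}^i)^N$, the test with $L=I$ is sufficient. The test with $L=J$ is necessary for that class, in the sense of the theorem, because $\mathbb{W}^i$ may be the whole space. We do not claim that these two tests agree in general.
\end{rmk}

\subsection{A closed-form stability condition}
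Define
\begin{equation}\label{omega}
\omega=\max_{0\neq x\in\mathbb{C}^{n_x}}\frac{|x^*P^{-1}Ax|}{x^*Sx},\qquad
\sigma=\frac{8\lambda_{\max}(A^\T P^{-1}A)}{\lambda_{\min}(\Xi)},
\end{equation}
where $\Xi=P^{-1}+O^\T(\mathbf{R}+\frac12\Gamma\mathbf{Q}\Gamma^\T)^{-1}O$. The number $\omega$ is the numerical radius of $S^{-1}P^{-1}A$ for the inner product defined by $S$. The spectral radius of the same matrix decides the unconstrained case \cite[Theorem 3]{li}.

The proof of \cite[Theorem 5]{li} supports the condition $\sigma<1$. In the arXiv version, the theorem is stated with $\lambda_{\max}$ and $\lambda_{\min}$ interchanged, and Section~\ref{sec:ex1} shows that this printed condition is not sufficient. We therefore compare with $\sigma<1$.

\begin{theorem}\label{thm:omega}
Let $L\in\{J,I\}$, $\alpha=\|H^{1/2}JAS^{-1/2}\|_2$ and $\kappa=\lambda_{\max}(F^{-1}H)/\lambda_{\min}(F^{-1}H)$. Then
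\begin{equation}\label{bounds}
\lambda_\infty^*\leq\omega\leq\sqrt{\sigma/8},\qquad
\lambda_\nu^*\leq\omega+2\sqrt{\kappa}\,(\alpha+2\omega)\,q^\nu\quad\text{for finite }\nu,
\end{equation}
and $\lambda_\infty^*=\omega$ if $n=1$. In particular, if $\omega<1$, the estimator is URES for $\nu=\infty$ and for every finite $\nu$ with $2\sqrt{\kappa}(\alpha+2\omega)q^\nu<1-\omega$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:omega}]
Put $\eta=\sqrt{\kappa}(\alpha+2\omega)q^\nu$ for finite $\nu$, and $\eta=0$ for $\nu=\infty$. Consider any noise-free trajectory with any $m$, and let $\delta^\circ=\hat z^\circ-z_t$. The optimality condition for $\hat z^\circ$, tested at the feasible point $z_t$, gives $\|\delta^\circ\|_H^2\leq\langle\delta^\circ,b\rangle$. Equivalently,
\begin{equation}\label{ball}
\|\delta^\circ-\tfrac12H^{-1}b\|_H\leq\tfrac12\|b\|_{H^{-1}} .
\end{equation}
The spectral norm of a matrix is at most twice its numerical radius. With \eqref{S}, this yields
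\[
\|\delta^\circ\|_H\leq\|b\|_{H^{-1}}=\|P^{-1}Ae_{t-1}\|_{S^{-1}}\leq2\omega\|e_{t-1}\|_S .
\]
Also, $\|\delta^{[0]}\|_H\leq\alpha\|e_{t-1}\|_S$. Let $\delta$ be the error of the returned iterate. Lemma~\ref{lem:conv} gives $\|\delta-\delta^\circ\|_H\leq\eta\|e_{t-1}\|_S$. By \eqref{ball} and the triangle inequality,
\[
\|\delta\|_H^2-\langle\delta,b\rangle=\|\delta-\tfrac12H^{-1}b\|_H^2-\tfrac14\|b\|_{H^{-1}}^2\leq(2\omega\eta+\eta^2)\|e_{t-1}\|_S^2 .
\]
Since $e_t=J^\T\delta$, it follows that
\begin{equation}\label{sector}
\|e_t\|_S^2\leq\langle e_t,P^{-1}Ae_{t-1}\rangle+(2\omega\eta+\eta^2)\|e_{t-1}\|_S^2 .
\end{equation}

Take $\lambda>\omega+2\eta$ and an integer $K\geq1$. Put $\tilde e_t=\lambda^{-t}e_t$ and $\psi(\varphi)=\sum_{t=0}^K\tilde e_t\exp(\mathrm{i}t\varphi)$. Parseval's identity and the definition of $\omega$, applied to each column, give
\[
\sum_{t=1}^K\langle\tilde e_t,P^{-1}A\tilde e_{t-1}\rangle=\frac1{2\pi}\int_0^{2\pi}\exp(\mathrm{i}\varphi)\tr(\psi^*P^{-1}A\psi)\,d\varphi\leq\omega\sum_{t=0}^K\|\tilde e_t\|_S^2 .
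\]
Multiplying \eqref{sector} by $\lambda^{2-2t}$ and summing over $t=1,\ldots,K$, we obtain
\[
(\lambda^2-\lambda\omega-2\omega\eta-\eta^2)\sum_{t=0}^K\|\tilde e_t\|_S^2\leq\lambda^2\|e_0\|_S^2 .
\]
The first factor is positive because $\lambda(\lambda-\omega)>2\eta(\omega+2\eta)$. Thus $\lambda^{-t}e_t\to0$ along every noise-free trajectory, whatever $B$ is. As $\lambda_\nu^*$ does not depend on $B$, we may apply Theorem~\ref{thm:main}(ii) with $B=I$ and conclude that $\lambda\geq\lambda_\nu^*$. Hence $\lambda_\nu^*\leq\omega+2\eta$.

Next, for $x\in\mathbb{C}^{n_x}$, put $a_1=x^*P^{-1}x$ and $a_2=x^*(S-P^{-1})x$. Since $\mathbf{R}+\frac12\Gamma\mathbf{Q}\Gamma^\T\succeq\frac12(\mathbf{R}+\Gamma\mathbf{Q}\Gamma^\T)$, we have $x^*\Xi x\leq a_1+2a_2$. The Cauchy--Schwarz inequality gives
\[
|x^*P^{-1}Ax|^2\leq a_1\,x^*A^\T P^{-1}Ax\leq\frac\sigma8\,a_1(a_1+2a_2)\leq\frac\sigma8\,(a_1+a_2)^2 ,
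\]
so $\omega^2\leq\sigma/8$.

Finally, let $n=1$, $\nu=\infty$ and $0<\lambda\leq\omega$. Let $x$ attain the maximum in \eqref{omega}, and set
\[
\zeta=\frac{x^*P^{-1}Ax}{x^*Sx},\qquad e=x/\zeta,\qquad g=L^\T J(P^{-1}Ae-Sx).
\]
Since $LL^\T J=J$, the equation in \eqref{rec} gives $\delta=H^{-1}JSx$. Hence $J^\T\delta=x$ and $(L^\T\delta)^*g=x^*(P^{-1}Ae-Sx)=0$. The Hermitian form of the last matrix in \eqref{LMI}, evaluated at $\col(e,g)$, is therefore $(1-\lambda^2/\omega^2)x^*Xx\geq0$. So \eqref{LMI} is infeasible, and $\lambda_\infty^*\geq\omega$.
\end{proof}

\begin{rmk}
The condition $\omega<1$ is the circle criterion for the sector inequality \eqref{ball}; compare \cite{heath}. Like $\sigma$, the number $\omega$ does not depend on the partition, $B$, $\K$ or $m$. By the case $n=1$, no condition with these invariances can guarantee stability for $\nu=\infty$ when $\omega>1$. Applying Theorems~\ref{thm:main}(i) and \ref{thm:omega} with $n=1$ and $L=I$ also shows that, for exact minimization, $\omega<1$ covers convex constraints that couple subsystems or restrict all states in the window.
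\end{rmk}

\subsection{Stability of a single plant}
We now take $m=1$ and $\nu=\infty$, as in \cite[Theorem 5]{li}. For $W\succ0$ and a subspace $V$ with basis matrix $Z$, write $W_V^{-1}=Z(Z^\T WZ)^{-1}Z^\T$, and set $W_{\{0\}}^{-1}=0$. Thus $W_V^{-1}b$ is the unique $\delta\in V$ with $W\delta-b\perp V$.

Let $\mathcal{V}$ be the family of subspaces $V=\{\delta:L_i^\T\delta^i\in\mathcal{U}^i\text{ for all }i\}$, where the $\mathcal{U}^i$ are arbitrary subspaces. Define
\[
T_V=J^\T H_V^{-1}JP^{-1}A,\qquad
\hat\rho=\lim_{t\to\infty}\ \sup_{V_1,\ldots,V_t\in\mathcal{V}}\|T_{V_t}\cdots T_{V_1}\|_2^{1/t}.
\]
The matrices $T_V$ are bounded because $0\preceq H_V^{-1}\preceq H^{-1}$, and $\hat\rho$ is their joint spectral radius. For scalar subsystems with state constraints, there are at most $2^n$ of them.

\begin{theorem}\label{thm:jsr}
Let $m=1$, $\nu=\infty$ and $L\in\{J,I\}$.
\begin{enumerate}
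\item[(i)] If $\lambda>\hat\rho$, then there is $c>0$ such that \eqref{ISS} holds for all constraint sets and trajectories that satisfy Assumption~\ref{as:sets}.
\item[(ii)] Suppose that $B$ has full row rank, and that either $L=J$ or every subsystem has at least two states. If \eqref{ISS} holds with common $\lambda>0$ and $c$ for all time-invariant polyhedra $\K^i$ and all noise-free trajectories that satisfy Assumption~\ref{as:sets}, then $\lambda\geq\hat\rho$.
\end{enumerate}
Under the rank and dimension conditions in (ii), the estimator for the given plant is therefore URES over the constraints of class $L$ if and only if $\hat\rho<1$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:jsr}]
(i) We use a convex hull property of weighted least squares, in the spirit of \cite{bental}. For $W\succ0$, a vector $a$ and $\tau>0$,
\begin{equation}\label{SM}
(W+\tau aa^\T)_V^{-1}=\vartheta W_V^{-1}+(1-\vartheta)W_{V\cap a^\perp}^{-1},\qquad\vartheta=\frac1{1+\tau a^\T W_V^{-1}a}.
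\end{equation}
This is trivial if $a\perp V$. Otherwise, it follows from the Sherman--Morrison formula and the identity $W_{V\cap a^\perp}^{-1}=W_V^{-1}-W_V^{-1}aa^\T W_V^{-1}/(a^\T W_V^{-1}a)$.

Let $a_i$ be $Lg$ with all blocks other than the $i$th set to zero. By \eqref{rec} and \eqref{normal}, $H\delta=b-\sum_ia_i$ and $a_i^\T\delta\geq0$. Define
\[
V_0=\bigcap_{i:\,a_i^\T\delta=0}a_i^\perp,\qquad W=H+\sum_{i:\,a_i^\T\delta>0}\frac{a_ia_i^\T}{a_i^\T\delta}.
\]
Then $\delta\in V_0$ and $W\delta-b\perp V_0$, so $\delta=W_{V_0}^{-1}b$. Removing the rank-one terms one at a time with \eqref{SM} shows that $W_{V_0}^{-1}$ is a convex combination of matrices $H_V^{-1}$ with $V\in\mathcal{V}$.

By \eqref{init}, it follows that $e_t=\bar T_te_{t-1}+r_t$, where $\bar T_t$ is a convex combination of the $T_V$ and $\|r_t\|\leq c_1\|d_t\|$. Fix $\mu\in(\hat\rho,\lambda)$. Every product of $t$ matrices $T_V$ has norm at most $c_2\mu^t$, and so does every product of $t$ convex combinations of them. Hence
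\[
\|e_t\|\leq c_2\mu^t\|e_0\|+c_1c_2\sum_{j=1}^t\mu^{t-j}\|d_j\|,
\]
and the Cauchy--Schwarz inequality gives \eqref{ISS}.

(ii) Fix $e_0$ and $V_1,\ldots,V_K\in\mathcal{V}$, and let $e_t=T_{V_t}e_{t-1}$. It suffices to prove that $\|e_K\|^2\leq c\lambda^{2K}\|e_0\|^2$. Put $b_t=JP^{-1}Ae_{t-1}$ and $\delta_t=H_{V_t}^{-1}b_t$. Then $b_t-H\delta_t=Lg_t$ with $g_t^i\perp\mathcal{U}_t^i$. Replacing $\mathcal{U}_t^i$ by $(g_t^i)^\perp$ does not change $\delta_t$. We may therefore assume that each $\mathcal{U}_t^i$ is the whole space or a hyperplane with normal $a_t^i$. Let $\check a_t^i$ denote the state part of $a_t^i$.

At a given $t$, the normals belong to different subsystems and are linearly independent. So $H_{V_t}^{-1}$, and hence $e_K$, depends continuously on them. If $L=I$, every subsystem has at least two states, and by density it suffices to treat normals whose state parts are nonzero and, for each $i$, pairwise nonparallel. If $L=J$, then $\check a_t^i=a_t^i$ and no perturbation is needed. From now on, $e_t$, $\delta_t$ and $g_t$ refer to these hyperplanes. Scale the normals so that $\|\check a_t^i\|=1$ and $g_t^i$ is a nonnegative multiple of $a_t^i$. In both cases, two normals of one subsystem that have equal state parts are equal.

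For $\beta>0$, let $\K^i=\{s:\langle a_t^i,s\rangle\leq\beta\text{ whenever $a_t^i$ is defined}\}$. Set $x_t^i=\beta\check a_t^i$ if $a_t^i$ is defined, and $x_t^i=0$ at all other times. Since $B$ has full row rank, some input produces this trajectory with $w\equiv0$, and Assumption~\ref{as:sets} holds. In the shifted set $\K^i-L_i^\T z_t^i$, the inequality with normal $a_t^i$ has right-hand side zero. The right-hand side of every other inequality is a positive multiple of $\beta$. For large $\beta$, each $\delta_t$ with $1\leq t\leq K$ is therefore feasible and satisfies \eqref{rec} with multiplier $g_t$. The estimator then produces $e_1,\ldots,e_K$, and \eqref{ISS} gives the required bound.
\end{proof}

\begin{rmk}
Subspaces are admissible sets, and Theorem~\ref{thm:main}(i) allows them to vary with time. The rates of this section are therefore ordered as
\[
\rho(S^{-1}P^{-1}A)\leq\hat\rho\leq\lambda_\infty^*\leq\omega\leq\sqrt{\sigma/8}.
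\]
\end{rmk}

\section{Case studies}
\subsection{Results for two scalar subsystems}\label{sec:ex1}
Let $N=1$, $L=J$, $\Delta_i=0$, $B=C=R=I$, $Q=I/20$, $P=\gamma I$ and
\[
A=\begin{bmatrix}2&-2\\2&-2\end{bmatrix}.
\]
Then $S=(1+1/\gamma)I+\frac{20}{21}A^\T A$, and $S^{-1}P^{-1}A=A/(1+\gamma)$ is nilpotent. Without constraints, exact minimization gives a deadbeat estimator for every $\gamma$. Each of the four matrices $T_V$ has the form $c_V[1,\,-1]$ with $[1,\,-1]c_V\in\{0,\pm2/(\gamma S_{11})\}$. Direct calculation gives
\[
\hat\rho=\frac{42}{21+181\gamma},\qquad\omega=\frac2{\sqrt{(1+\gamma)(1+341\gamma/21)}},\qquad\sigma=\frac{128}{1+\gamma}.
\]
By Theorem~\ref{thm:jsr}, the estimator with $\nu=\infty$ is URES over all interval constraints if and only if $\gamma>21/181\approx0.116$. The condition $\omega<1$ holds for $\gamma\geq0.153$, whereas $\sigma<1$ requires $\gamma>127$.

Now take $\gamma=1/20$, $\K^1=\mathbb{R}$, $\K^2=[0,\infty)$, $x_t\equiv0$, $u_t\equiv0$ and $e_0=\col(-1,0)$. Since $S_{21}<0$, the bound on $\hat x^2$ is active at every step, and
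\[
e_t=\col\big(-(840/601)^t,\,0\big).
\]
The plant is observable. The convergence condition of \cite{li} holds, because $H=20I+\Pi^\T\Pi$ and $\|\Pi\|_2^2\leq18$. The printed stability condition of \cite{li} holds as well, because $A$ is singular. Nevertheless, the error diverges.

The number of iterations also matters. For $\nu=1$ and $\D=\mathbb{R}\times\{0\}$, the error $\col(1,0)$ is multiplied by $2(1-1/f)$ at each step, where $f=1/\gamma+185/21$. Thus $\lambda_1^*>1.77$ for every $\gamma$. For $\gamma=1$, we have $\omega\approx0.341$, $q\approx0.801$, $\kappa\approx9.05$ and $\alpha\approx1.36$, and \eqref{bounds} gives $\lambda_\nu^*<0.9$ for all $\nu\geq14$.

\subsection{Results for the reactor-separator process}
We use the nine-state model in the appendix of \cite{li}, in which states 3, 6 and 9 are measured. The weights reported there for DMHE-2 are $P=10^{-2}I$ and $Q=R=10^{-4}I$. The following bounds hold for every $N\geq1$.

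The third column of $A$ gives $\lambda_{\max}(A^\T P^{-1}A)\geq162$. The vector $x=\col(0,0,0,0,2,0,0,-1,0)$ satisfies $Cx=0$ and $\|Ax\|^2\leq10^{-3}\|x\|^2$. We have
\[
x^\T\Xi x=\|x\|_{P^{-1}}^2+\min_{\mathbf{w}}\big\{2\|\mathbf{w}\|_{\mathbf{Q}^{-1}}^2+\|Ox+\Gamma\mathbf{w}\|_{\mathbf{R}^{-1}}^2\big\},
\]
and the choice $\mathbf{w}=\col(-Ax,0,\ldots,0)$ gives $\lambda_{\min}(\Xi)\leq120$. Hence $\sigma>10$, and the corrected condition of \cite{li} does not apply.

On the other hand, the first block row of $\Gamma$ is zero, so $S\succeq P^{-1}+C^\T R^{-1}C=100D$ with $D=I+100C^\T C$. Let $\bar A=(|A|+|A|^\T)/2$, with absolute values taken entrywise, and let
\[
a=\col(92,165,1,50,119,1,73,200,1).
\]
Multiplication shows that $\bar Aa\leq0.99\,Da$ entrywise. Using $2|x_i||x_j|\leq(a_j/a_i)|x_i|^2+(a_i/a_j)|x_j|^2$, we obtain $|x^*Ax|\leq0.99\,x^*Dx$ for all complex $x$. Therefore $\omega\leq0.99$.

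By Theorem~\ref{thm:omega}, these weights give an estimator that is URES over all convex constraints under exact minimization. The same holds with sufficiently many iterations whenever $q<1$. The five undamped iterations used in \cite{li} can be tested by solving \eqref{LMI}; we have not carried out that computation.

\section{Conclusions}
We characterized the worst-case decay rate of iterative partition-based MHE under state constraints and under joint constraints on states and disturbances. If the input reaches every subsystem, one LMI gives this rate for any prescribed number of iterations, uniformly over parallel copies of the plant. Time-invariant polyhedral cones and noise-free data already approach the worst case. A numerical radius gives a closed-form sufficient condition and an explicit number of iterations. For a single plant with exact minimization, a joint spectral radius gives the exact condition under the stated rank and dimension assumptions. Exact tests for a single plant with finitely many iterations, and for the intermediate constraint class in Remark~\ref{rmk:scope}, are not obtained here.

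\begin{thebibliography}{99}
\bibitem{li} X. Li, S. Bo, Y. Qin, X. Yin. Iterative distributed moving horizon estimation of linear systems with penalties on both system disturbances and noise. arXiv:2404.06706, 2024.
\bibitem{farina} M. Farina, G. Ferrari-Trecate, R. Scattolini. Moving-horizon partition-based state estimation of large-scale systems. \emph{Automatica}, 46(5):910--918, 2010.
\bibitem{liyin} X. Li, X. Yin. Approximating arrival costs in distributed moving horizon estimation: A recursive method. arXiv:2406.05966, 2024.
\bibitem{schneider16} R. Schneider, W. Marquardt. Convergence and stability of a constrained partition-based moving horizon estimator. \emph{IEEE Transactions on Automatic Control}, 61(5):1316--1321, 2016.
\bibitem{schneider17} R. Schneider. A solution for the partitioning problem in partition-based moving-horizon estimation. \emph{IEEE Transactions on Automatic Control}, 62(6):3076--3082, 2017.
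\bibitem{gharbi} M. Gharbi, B. Gharesifard, C. Ebenbauer. Anytime proximity moving horizon estimation: Stability and regret. arXiv:2006.14303, 2020.
\bibitem{schiller} J. D. Schiller, B. Wu, M. A. M\"uller. A simple suboptimal moving horizon estimation scheme with guaranteed robust stability. arXiv:2203.16090, 2022.
\bibitem{yang} Y. Yang, C. Manzie, Y. Pu. Sub-optimal moving horizon estimation in feedback control of linear constrained systems. arXiv:2304.06216, 2023.
\bibitem{decarli} N. De Carli, N. Bastianello, D. V. Dimarogonas. ADMM-based distributed Kalman-like observer with applications to cooperative localization. arXiv:2604.21608, 2026.
\bibitem{lessard} L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM Journal on Optimization}, 26(1):57--95, 2016.
\bibitem{taylor} A. B. Taylor, J. M. Hendrickx, F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. \emph{SIAM Journal on Optimization}, 27(3):1283--1313, 2017.
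\bibitem{upadhyaya} M. Upadhyaya, S. Banert, A. B. Taylor, P. Giselsson. Automated tight Lyapunov analysis for first-order methods. arXiv:2302.06713, 2023.
\bibitem{heath} W. P. Heath, A. G. Wills, J. A. G. Akkermans. A sufficient condition for the stability of optimizing controllers with saturating actuators. \emph{International Journal of Robust and Nonlinear Control}, 15:515--529, 2005.
\bibitem{megretski} A. Megretski, S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. \emph{Journal of Mathematical Systems, Estimation, and Control}, 3(3):301--319, 1993.
\bibitem{kharitenko} A. Kharitenko, C. W. Scherer. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992, 2022.
\bibitem{kharitenko26} A. Kharitenko. Existence of stable Lur'e systems for which the O'Shea-Zames-Falb stability test fails. arXiv:2607.23599, 2026.
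\bibitem{bertsekas} D. P. Bertsekas, J. N. Tsitsiklis. \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.
\bibitem{bental} A. Ben-Tal, M. Teboulle. A geometric property of the least squares solution of linear equations. \emph{Linear Algebra and its Applications}, 139:165--170, 1990.
\end{thebibliography}

\end{document}
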